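\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lft}{{\leftarrow}}
\newcommand{\rgt}{{\rightarrow}}
\newcommand{\Lft}{{\Leftarrow}}

\title{On Incentive-Compatible EFX Orientations of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In graphical fair division, the agents are the vertices of a simple graph, the goods are its edges, and an orientation gives each edge to one of its ends. Zeng and Mehta began the study of graphs that have an EFX orientation for all valuations. Zeng recently showed that a connected non-bipartite graph has this property exactly when it has what we call a \emph{hinge}: a vertex with two incident edges that lie on every odd cycle. We ask on which graphs an EFX orientation can still be obtained when valuations are private and there are no payments.

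We prove that a connected graph admits a deterministic, truthful and non-bossy EFX mechanism if and only if it is bipartite or has a hinge of degree two in its 2-core. The answer is the same for lexicographic, additive and monotone valuations, and it also characterizes group strategyproofness for strict valuations. Truthfulness alone is achievable on strictly more graphs: a hinge that lies on no even cycle suffices. Among connected non-bipartite graphs in which every hinge is adjacent to another hinge, this condition is also necessary, even for additive valuations and randomized mechanisms that are truthful in expectation. In particular, there is a graph on twelve vertices that always has an EFX orientation but has no truthful EFX mechanism.
\end{abstract}
\maketitle

\section{Introduction}

A fair division procedure has to learn the preferences of the agents from the agents themselves. If an agent can profit by lying, then an outcome that is fair for the reports may be unfair for the true preferences. With indivisible goods, a central fairness requirement is \emph{envy-freeness up to any good (EFX)} \cite{CKM}: nobody should prefer a proper subset of someone else's bundle to her own bundle. In general, EFX cannot be combined with truthfulness. Already for two additive agents, no deterministic truthful mechanism that allocates all goods guarantees even the weaker notion EF1 \cite{ABCM}.

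The outlook is better for the \emph{graphical valuations} of Christodoulou, Fiat, Koutsoupias and Sgouritsa \cite{CFKS}. Here the agents are vertices, the goods are edges, and an agent cares only about the edges at her vertex. An \emph{orientation} gives each edge to one of its ends. Zeng and Mehta \cite{ZM} call a graph \emph{strongly EFX-orientable} if it has an EFX orientation for all monotone valuations. They give three ways to certify this property. The graph may be bipartite; it may have a vertex such that deleting any one of its edges leaves a bipartite graph; or it may arise from a certified graph by adding a leaf. Zeng \cite{Z} later determined all strongly EFX-orientable graphs, and they form a larger class.

The constructions in \cite{ZM} have a feature that is not discussed there. Some agents pick one favorite edge each, and the other agents are never consulted, so nobody gains by lying. This suggests a question which, to our knowledge, has not been considered.

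\begin{quote}
On which graphs can an EFX orientation be elicited from strategic agents? Is it enough that one always exists?
\end{quote}

\subsection{Our Contributions}
The answer to the second question is no. Bipartite graphs pose no difficulty, so let $G$ be connected and non-bipartite. A \emph{hinge} is a vertex with two incident edges that lie on every odd cycle. In this language, Zeng's theorem says that $G$ is strongly EFX-orientable exactly when it has a hinge. We show that incentives depend on what else is attached to the hinges.

\begin{itemize}
\item $G$ has a deterministic, truthful and non-bossy EFX mechanism if and only if some hinge has degree two in the 2-core (Theorem~\ref{thm:main}). This holds for every domain between the lexicographic and the monotone valuations. If the valuations in the domain are strict, the same condition characterizes group strategyproofness. Thus the three sufficient conditions of Zeng and Mehta, which miss some strongly EFX-orientable graphs, describe exactly the connected graphs on which EFX can be protected against coalitions.
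\item If some hinge lies on no even cycle, then $G$ has a deterministic truthful EFX mechanism for all monotone valuations (Theorem~\ref{thm:bridge}). This covers every strongly EFX-orientable $G$ of maximum degree three.
\item If every hinge lies on an even cycle and is adjacent to another hinge, then no randomized EFX mechanism for additive valuations is truthful in expectation (Theorem~\ref{thm:tie}). This settles truthfulness whenever each hinge has a hinge neighbor, for example for all cacti and all graphs with exactly one odd cycle.
\end{itemize}

All these graph conditions can be tested in polynomial time. Two examples separate them. A triangle with a 4-cycle glued at each corner is strongly EFX-orientable but has no truthful EFX mechanism. If each corner is instead joined to its own 4-cycle by an edge, then there is a truthful EFX mechanism but no group strategyproof one. For truthfulness alone, one case remains open; it is stated in Section~\ref{sec:disc}.

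\subsection{Further Related Work}
\mbox{}\medskip

\noindent{\bf EFX Orientations.} Deciding whether given valuations admit an EFX orientation is NP-complete \cite{CFKS}, even on graphs with a small vertex cover \cite{DEGK} or graphs that are one edge away from bipartite \cite{BGRS}. The works closest to ours are \cite{ZM,Z}, which treat the valuations as known. We use the theorem of \cite{Z} as a black box. Lemmas~\ref{lem:relay} and~\ref{lem:chain} pass envy along alternately valuable and cheap edges, an idea taken from the subdivision arguments of those two papers.
\medskip

\noindent{\bf Truthful Fair Division.} For strict additive preferences, Babaioff and Manaker Morag \cite{BM} show that the truthful, non-bossy and neutral mechanisms are the serial-quota mechanisms, which have poor fairness guarantees. Truthful EFX mechanisms are known for lexicographic preferences over all goods \cite{HSVX} and for submodular valuations with binary marginals \cite{BEF}. The characterizations in \cite{BM,HSVX} assume neutrality, that is, symmetry under renaming the goods, which is not available on a fixed graph. Truthful allocation of edges to their ends has also been studied with payments, for scheduling and auction objectives \cite{CKK}.
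\medskip

\noindent{\bf Organization.} Section~\ref{sec:prel} gives the definitions and describes the graphs that have a hinge. Section~\ref{sec:nec} proves the necessary condition for non-bossy mechanisms. Section~\ref{sec:suf} presents the two mechanisms and completes the characterization. Section~\ref{sec:tie} proves the impossibility for randomized mechanisms, and Section~\ref{sec:disc} lists open problems.

\section{Preliminaries}\label{sec:prel}

Let $G=(V,E)$ be a finite simple graph, known to the mechanism, and let $E(v)$ be the set of edges at $v$. Each vertex has a monotone valuation $f_v:2^E\to\mathbb R_{\ge0}$ with $f_v(Y)=f_v(Y\cap E(v))$. We write $f_v(e)$ for $f_v(\{e\})$. An \emph{orientation} is a partition $X$ of $E$ into bundles $X_v\subseteq E(v)$, and $v$ \emph{holds} the edges of $X_v$. It is \emph{EFX} if $f_u(X_u)\ge f_u(X_v-\{g\})$ for all $u,v$ and all $g\in X_v$.

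Call $v$ \emph{rich} if $|X_v|\ge2$. Since $G$ is simple, $u$ envies $v$ exactly when $v$ holds $uv$ and $f_u(uv)>f_u(X_u)$. Hence \emph{an orientation is EFX if and only if no rich vertex is envied.}

A valuation $f_v$ is \emph{strict} if distinct subsets of $E(v)$ have distinct values. A \emph{ranking} of the $d$ edges at $v$ defines a \emph{lexicographic} valuation, which is additive and gives value $2^{d-j}$ to the $j$th edge. It is strict, and $v$ envies the holder of an edge exactly when $v$ ranks that edge above all edges of $X_v$.

\begin{definition}
An \emph{EFX mechanism} for a class of valuations maps each profile of reports from the class to an orientation that is EFX for those reports. It is
\begin{itemize}
\item \emph{truthful} if no vertex can get a strictly better bundle by misreporting;
\item \emph{non-bossy} \cite{SS} if a change of one vertex's report that preserves its own bundle preserves the whole orientation;
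\item \emph{group strategyproof} if no set of vertices can choose reports that make all of them weakly better off, and one strictly better off, than reporting the truth.
\end{itemize}
A \emph{randomized} EFX mechanism returns a distribution over EFX orientations. It is \emph{truthful in expectation} if no vertex can raise its expected value by misreporting.
\end{definition}

Mechanisms are deterministic unless stated otherwise. All these properties survive restriction to a smaller class of valuations. We consider only connected graphs. This loses nothing, since a mechanism restricts to a component when the other reports are fixed, and our mechanisms can be run on each component separately.

\begin{definition}
An edge of a non-bipartite graph is \emph{critical} if it lies on every odd cycle. A \emph{hinge} is a vertex incident to two critical edges. The \emph{2-core} of the graph is what remains after repeatedly deleting vertices of degree one.
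\end{definition}

A graph with a hinge is a ring of bipartite pieces.

\begin{lemma}\label{lem:ring}
Let $G$ be connected and non-bipartite, with a hinge, and let $S$ be its set of critical edges. We can write $S=\{e_1,\dots,e_m\}$ and list the components of $G-S$ as $K_1,\dots,K_m$, with indices modulo $m$, so that $e_i$ joins a vertex $t_i\in K_i$ to a vertex $s_{i+1}\in K_{i+1}$. Moreover:
\begin{enumerate}
\item[(a)] Each $K_i$ is bipartite, and every even cycle lies within some $K_i$. If $d_i$ is the distance from $s_i$ to $t_i$ in $K_i$, then $m+\sum_i d_i$ is odd.
\item[(b)] The hinges are the vertices $s_i$ with $s_i=t_i$. Such a vertex has degree two in the 2-core if and only if $K_i$ is a tree.
\item[(c)] If $s_i\ne t_i$, then $K_i$ contains distinct vertices $z_0=s_i,z_1,\dots,z_k=t_i$ and even cycles $Z_1,\dots,Z_k$ such that $z_{j-1},z_j\in Z_j$, the cycles $Z_j$ and $Z_{j+1}$ meet only in $z_j$, and non-consecutive cycles are disjoint.
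\end{enumerate}
\end{lemma}
\begin{proof}
For $e\in S$, the graph $G-e$ is bipartite and the ends of $e$ have the same color. So every cycle through $e$ is odd, and therefore contains all of $S$.

Fix an odd cycle $C$. Then $C-S$ consists of $m$ paths, possibly trivial, and every component of $G-S$ contains one of them because $G$ is connected. No component contains two. Otherwise, a shortest path in $G-S$ between two of them would form, with an arc of $C$, a cycle containing some but not all of $S$. Numbering along $C$ gives the stated ring, part (a), and the description of the hinges.

If $s_i=t_i$ and $K_i$ is a tree, then $K_i-s_i$ is deleted in forming the 2-core. If $K_i$ has a cycle, then that cycle, a shortest path to it from $s_i$, and $C$ all survive. This proves (b).

For (c), every odd cycle contains an $s_i$--$t_i$ path in $K_i$. No edge of $K_i$ is critical, so none separates $s_i$ from $t_i$ in $K_i$. Thus the blocks of $K_i$ traversed by an $s_i$--$t_i$ path are 2-connected. In each, take a cycle through the vertices where the path enters and leaves it.
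\end{proof}

We call $K_i$ a \emph{hinge piece} if $s_i=t_i$, and a \emph{chain piece} otherwise. Given an orientation, let $L_i\in\{0,1\}$ indicate that $s_i$ holds $e_{i-1}$, and let $R_i$ indicate that $t_i$ holds $e_i$. Call $K_i$ \emph{balanced} if $L_i+R_i\equiv d_i\pmod 2$. Since $R_i+L_{i+1}=1$, we have $\sum_i(L_i+R_i)=m$. By part (a),
\begin{equation}\label{eq:parity}
\text{every orientation has an unbalanced piece.}
\end{equation}
A hinge piece is unbalanced when its hinge holds exactly one of its two critical edges.

\begin{theorem}[Zeng {\cite[Theorem 1.1]{Z}}]\label{thm:zeng}
A connected graph $G$ is strongly EFX-orientable if and only if it is bipartite, or it has exactly one non-bipartite block $B$ and some vertex $v$ of degree two in $B$ has $G-v$ bipartite.
\end{theorem}

\begin{corollary}\label{cor:exist}
A connected non-bipartite graph with a hinge is strongly EFX-orientable. One without a hinge has a lexicographic profile with no EFX orientation.
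\end{corollary}
\begin{proof}
A vertex $v$ as in Theorem~\ref{thm:zeng} is a hinge, since every odd cycle lies in $B$ and passes through $v$. Conversely, let $v\in K_i$ be a hinge. All odd cycles share an edge at $v$, so they lie in one block $B$, and $G-v$ is bipartite. As $v$ separates $K_i-v$ from the rest of $G$, it has degree two in $B$.

Finally, given monotone valuations, let each vertex rank its edges by their individual values. Envy under the valuations implies envy under the rankings. So if the valuations admit no EFX orientation, neither do the rankings.
\end{proof}

\section{Non-Bossy Mechanisms: Necessary Condition via the 2-Core}\label{sec:nec}

In this section we show that a truthful non-bossy EFX mechanism requires a hinge piece that is a tree. We first choose valuations that keep every chain piece balanced, so that by \eqref{eq:parity} some hinge piece is unbalanced. We then find a manipulation at that hinge.

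\subsection{Balancing the Chain Pieces}
At a given profile, say that $x$ is \emph{guarded on} the edge $xy$ if no EFX orientation has $X_x=\{xy\}$. In that case $y$ does not envy $x$ in any EFX orientation, because an envied vertex is not rich.

Let $c_0c_1\cdots c_{2h-1}$ be an even cycle. Call the edges $c_0c_1,c_2c_3,\dots$ \emph{heavy} and its other edges \emph{light}, so that each of its vertices has one edge of each kind. The cycle is a \emph{relay rooted at $c_0$} if each $c_j$ with $j\ge1$ has a lexicographic valuation that ranks its heavy edge first. The valuation of $c_0$ is arbitrary. A vertex of the relay is \emph{closed} if its whole bundle is its heavy edge. It is \emph{open} if it holds its light edge but not its heavy edge.

\begin{lemma}\label{lem:relay}
In every EFX orientation, a relay has the following properties.
\begin{enumerate}
\item[(a)] If $c_0$ holds its heavy edge, then $c_0$ is closed.
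\item[(b)] If $c_0$ does not hold its light edge, then $c_2,c_4,\dots,c_{2h-2}$ are closed, $c_3,c_5,\dots,c_{2h-1}$ are open, and $c_1$ holds its light edge.
\item[(c)] If $c_0$ envies $c_1$, then $c_j$ is closed for odd $j$ and open for even $j$, including $j=0$.
\end{enumerate}
In particular, $c_0$ is guarded on every edge outside the relay that it values less than its heavy edge.
\end{lemma}
\begin{proof}
If a vertex other than $c_1$ holds its heavy edge, then the other end envies it, so it is closed. This gives (a). It also shows that if $c_j$ with $j\ge2$ holds its light edge, then $c_j$ is open and the other end of its heavy edge is closed. That closed vertex leaves its own light edge to the next vertex, and the argument repeats.

In (b), we start from $c_{2h-1}$, which holds its light edge, and move towards $c_1$. In (c), the envied vertex $c_1$ is closed, so we start from $c_2$ and move towards $c_0$. For the last statement, if $c_0$ held only such an edge, it would envy $c_1$ and be open by (c), a contradiction.
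\end{proof}

\begin{lemma}\label{lem:chain}
The vertices of a chain piece $K_i$ can be given rankings with the following properties, whatever the valuations outside $K_i$. The vertex $s_i$ is guarded on $e_{i-1}$, and $t_i$ is guarded on $e_i$. If the other ends of these two edges are also guarded on them, then $K_i$ is balanced in every EFX orientation.
\end{lemma}
\begin{proof}
Take the cycles of Lemma~\ref{lem:ring}(c). Make $Z_j$ a relay rooted at $z_{j-1}$, choosing its direction so that $z_j$ is not its vertex $c_1$. This prescribes one first choice for each vertex of the cycles other than $z_0$. Let $z_0$ rank its heavy edge first and $e_{i-1}$ second. For $0<j<k$, let $z_j$ rank its heavy edge in $Z_{j+1}$ second, and let $z_k$ rank $e_i$ second. Complete all rankings arbitrarily.

Fix an EFX orientation. The words closed and open will refer to $Z_1$ for $z_0$, and to $Z_j$ for $z_j$ with $j\ge1$. The vertex $z_0$ either holds its heavy edge or envies the holder, so it is closed or open.

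If $z_{j-1}$ is closed, then Lemma~\ref{lem:relay}(b) applies to $Z_j$. If $z_{j-1}$ is open, then Lemma~\ref{lem:relay}(c) applies to $Z_j$. This is clear for $j=1$. For $j>1$, the vertex $z_{j-1}$ holds an edge of $Z_{j-1}$, so by Lemma~\ref{lem:relay}(a) it does not hold its heavy edge in $Z_j$. It therefore lacks its first two choices and envies the holder of the second.

In both cases $z_j$ is closed or open, and it agrees with $z_{j-1}$ exactly when their distance is even. Thus $s_i$ and $t_i$ are each closed or open, and they agree exactly when $d_i$ is even. Each of them holds an edge of $K_i$, so each is guarded on its critical edge.

Now suppose that the other ends are guarded. If $s_i$ is closed, then $L_i=0$. If $s_i$ is open, then it lacks its first choice and does not envy $t_{i-1}$, so $L_i=1$. The same holds for $t_i$ and $R_i$. Hence $K_i$ is balanced.
\end{proof}

\subsection{Manipulation at an Unbalanced Hinge}
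Part (a) of the next lemma is the usual invariance of truthful non-bossy mechanisms \cite{Sv,P}. Part (b) combines it with EFX: a vertex can claim any of its edges that is held by a rich neighbor.

\begin{lemma}\label{lem:claim}
Let a truthful non-bossy EFX mechanism for lexicographic valuations return $X$ at some profile, and let one vertex $y$ change its report.
\begin{enumerate}
\item[(a)] If the new ranking begins with the edges of $X_y$, in any order, then the outcome is still $X$.
\item[(b)] If the new ranking begins with an edge $xy$ that a rich vertex $x$ holds in $X$, then $y$ receives $xy$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y$ be the new bundle of $y$. In (a), truthfulness at the new ranking gives $Y\supseteq X_y$. Truthfulness at the old ranking then gives $Y=X_y$, and non-bossiness gives the outcome $X$.

For (b), first let $y$ rank $xy$ first and the edges of $X_y$ next. If $xy\notin Y$, the same three steps show that the outcome is $X$. But $y$ now envies the rich vertex $x$, contrary to EFX. So some report gets $y$ the edge $xy$. By truthfulness, every ranking that begins with $xy$ does.
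\end{proof}

\begin{lemma}\label{lem:nec}
If a connected non-bipartite graph has a truthful non-bossy EFX mechanism for lexicographic valuations, then it has a hinge of degree two in its 2-core.
\end{lemma}
\begin{proof}
There is a hinge by Corollary~\ref{cor:exist}. By Lemma~\ref{lem:ring}(b), we may suppose for contradiction that every hinge piece contains a cycle.

\emph{The profile.} Give the chain pieces the rankings of Lemma~\ref{lem:chain}. In a hinge piece with hinge $y$, choose a cycle and a shortest path $y=w_0,w_1,\dots,w_k$ to it, where $k\ge0$. Make the cycle a relay rooted at $w_k$, and let $w_{k+1}$ be its vertex $c_1$. For $0\le j\le k$, let $w_j$ rank $w_jw_{j+1}$ first. Complete the rankings arbitrarily, and write $w=w_1$.

By Lemma~\ref{lem:relay}, $w_k$ is guarded on all its edges outside the relay. For $j<k$, if $w_{j+1}$ is guarded on $w_jw_{j+1}$, then $w_j$ must hold that edge and is therefore guarded on its other edges. By induction, $y$ is guarded on both its critical edges, and $y$ holds $yw$ if $k\ge1$. We also have the following fact, which uses only the rankings of the vertices of the piece other than $y$.
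\begin{itemize}
\item[($*$)] In any EFX orientation where the bundle of $y$ is a single critical edge, $w$ holds $yw$ and is rich.
\end{itemize}
For $k\ge1$ this is because $w$ is guarded on $yw$. For $k=0$ it follows from Lemma~\ref{lem:relay}(b).

\emph{The manipulation.} Let $X$ be the outcome. Both ends of every critical edge are guarded on it, so all chain pieces are balanced. By \eqref{eq:parity}, some hinge $y$ holds exactly one critical edge. Its other critical edge $xy$ is held by $x$. Being guarded, both $x$ and $y$ are rich. From now on, $w$ and $k$ refer to the piece of $y$, which does not contain $x$.

Let $x$ move its bundle to the top of its ranking, with $xy$ first, and call the resulting profile $f$. The outcome is still $X$ by Lemma~\ref{lem:claim}(a). Next let $y$ switch to a ranking $f'_y$ that begins with $xy$, and let $X'$ be the outcome. By Lemma~\ref{lem:claim}(b), $y$ receives $xy$. Then $x$ envies $y$, so $X'_y=\{xy\}$. By ($*$), $w$ is rich and holds $yw$ in $X'$.

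\emph{Case 1: $k=0$.} Let $y$ switch back to $f_y$, which begins with $yw$. Lemma~\ref{lem:claim}(b), applied to $X'$, shows that $y$ holds $yw$ in $X$. By Lemma~\ref{lem:relay}(a), $y$ is closed in $X$. This is impossible, since $y$ is rich.

\emph{Case 2: $k\ge1$.} Let $f'_w$ begin with the edges of $X'_w$, with $yw$ first. By Lemma~\ref{lem:claim}(a), the reports $(f'_y,f'_w)$ still give $X'$. By Lemma~\ref{lem:claim}(b), the reports $(f_y,f'_w)$ therefore give $yw$ to $y$. On the other hand, $y$ is rich and holds $yw$ in $X$, the outcome for $(f_y,f_w)$. By Lemma~\ref{lem:claim}(b) again, the reports $(f_y,f'_w)$ give $yw$ to $w$. This is a contradiction.
\end{proof}

\section{Truthful Mechanisms: Sufficient Conditions via Picking}\label{sec:suf}

The converse of Lemma~\ref{lem:nec} needs no new algorithm. The rule below combines Lemmas 4.1 and 4.2 and Proposition 4.4 of \cite{ZM}, and we only add the check of its incentives. Throughout, ties between edges are broken by a fixed order.

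\begin{lemma}\label{lem:pick}
Let $G$ be connected, and either bipartite or with a hinge of degree two in its 2-core. Then $G$ has a truthful non-bossy EFX mechanism for monotone valuations that is group strategyproof on strict valuations.
\end{lemma}
\begin{proof}
Assume that $G$ has an edge. If $G$ is bipartite, fix a color class $A$. Each vertex of $A$ picks its favorite edge, and every other edge goes to its end outside $A$.

Otherwise, let $G'$ be the 2-core and $v$ the given hinge. Each vertex outside $G'$ receives the one edge it had when it was deleted. The hinge picks the better of its two edges in $G'$, say $e$. Let $A$ be the color class of $v$ in the connected bipartite graph $G'-e$. Each vertex of $A-v$ picks its favorite edge in $G'-e$, and every remaining edge of $G'$ goes to its end outside $A$.

In both cases a picker holds only its pick. Any edge held by a rich vertex was passed over by the picker at its other end, so the outcome is EFX. The report of a picker matters only through its pick, and all other reports are ignored. Hence the mechanism is truthful and non-bossy.

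Suppose that a coalition changes the outcome, and consider the first picker whose pick changes. Its options are unchanged, so it has misreported and belongs to the coalition. If its valuation is strict, it is strictly worse off.
\end{proof}

\begin{theorem}\label{thm:main}
For a connected graph $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is bipartite or has a hinge of degree two in its 2-core.
\item[(b)] $G$ has a truthful non-bossy EFX mechanism for monotone valuations that is group strategyproof on strict valuations.
\item[(c)] $G$ has a group strategyproof EFX mechanism for lexicographic valuations.
\item[(d)] $G$ has a truthful non-bossy EFX mechanism for lexicographic valuations.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:pick} gives (a)$\Rightarrow$(b), restriction gives (b)$\Rightarrow$(c), and Lemma~\ref{lem:nec} gives (d)$\Rightarrow$(a).

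The implication (c)$\Rightarrow$(d) is standard \cite{P}. Truthfulness is immediate. Suppose that $v$ can change the bundle of $u$ without changing its own. Then $u$ strictly prefers one of the two outcomes, and $\{u,v\}$ can manipulate at the profile that yields the other.
\end{proof}

If bossiness is allowed, we can also handle cycles that are attached to a hinge through bridges. The idea is to decide who picks in each branch at the hinge using only reports from outside that branch.

\begin{theorem}\label{thm:bridge}
If a connected non-bipartite graph $G$ has a hinge that lies on no even cycle, then $G$ has a truthful EFX mechanism for monotone valuations.
\end{theorem}
\begin{proof}
Let $v$ be this hinge, with critical edges $va$ and $vb$. The graph $H=G-vb$ is connected and bipartite, so $v$ lies on no cycle of $H$. Let $W$ be the set of neighbors of $v$ in $H$. Each component of $G-v$ contains exactly one $w\in W$; call it $H_w$. Let $A_w$ be the color class of $w$ in $H_w$, and let $B_w$ be the other class. Deleting $v$ from an odd cycle leaves an $a$--$b$ path of odd length, so $b\in B_a$.

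\emph{The mechanism.} For $u\ne v$, let $\varphi(u)$ be the reported favorite edge of $u$ in $H$. Put
\[
F=\{vw: w\in W,\ \varphi(w)\ne vw\}.
\]
Call $H_w$ \emph{reversed} if $f_v(vb)>f_v(F\cup\{vw\})$. The \emph{pickers} of $H_w$ are the vertices of $B_w$ if it is reversed, and those of $A_w$ otherwise. Each picker $u$ receives $\varphi(u)$, and every other edge inside $H_w$ goes to its end that is not a picker. The edges at $v$ are assigned as follows.

\emph{Case 1: $f_v(F)\ge f_v(vb)$.} The hinge receives $F$, and $b$ receives $vb$. By monotonicity no component is reversed. So $b$ is not a picker, and each edge $vw\notin F$ with $w\in W$ is picked by $w$.

\emph{Case 2: $f_v(F)<f_v(vb)$.} The hinge receives $vb$, and each $w\in W$ receives $vw$. If $vw\in F$, then $H_w$ is reversed. So if $w$ is a picker, then $vw=\varphi(w)$.

In both cases we obtain an orientation in which each picker $u$ holds exactly $\varphi(u)$.

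\emph{The outcome is EFX.} Pickers are not rich, and neither is $v$ in Case 2. Consider an edge held by any other vertex. If it is an edge of $H$ whose other end is a picker, it causes no envy. Only two possibilities remain. The edge may be $vb$, held by $b$ in Case 1, and then $f_v(F)\ge f_v(vb)$. Or it may be $vw$, held by $w$ in a reversed component in Case 2, and then $f_v(vb)>f_v(vw)$. In neither situation does $v$ envy the holder.

\emph{The mechanism is truthful.} The hinge receives the better of $F$ and $\{vb\}$, and it cannot influence $F$. Now let $u\in H_w$. The set $F\cup\{vw\}$ does not depend on any report from $H_w$, so $u$ cannot influence whether $H_w$ is reversed. If $u$ is a picker, it receives one edge of $H$, and the truth gets it the best one. If $u\ne w$ is not a picker, its report is not used. If $u=w$ is not a picker, then $H_w$ is reversed and Case 2 occurs whatever $w$ reports. Then $w$ receives $vw$ and its unpicked edges in $H_w$, a bundle that does not depend on its report.
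\end{proof}

\begin{corollary}
Every strongly EFX-orientable graph of maximum degree at most three has a truthful EFX mechanism for monotone valuations.
\end{corollary}
\begin{proof}
Each component is bipartite or has a hinge. An even cycle contains no critical edge, so a hinge on an even cycle has degree at least four. Apply Lemma~\ref{lem:pick} and Theorem~\ref{thm:bridge}.
\end{proof}

\section{Randomized Mechanisms: Forbidden Structures}\label{sec:tie}

We now show that even cycles through the hinges can rule out truthfulness itself. Without non-bossiness, a change of report tells us only about the bundle of the vertex that makes it. We therefore find two statistics of that bundle which the change almost preserves, and carry this information around the ring one hinge at a time.

For the next two lemmas, let $G$ be connected and non-bipartite, with at least one hinge, and suppose that every hinge lies on an even cycle. Fix a randomized EFX mechanism for additive valuations that is truthful in expectation.

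Give the chain pieces the rankings of Lemma~\ref{lem:chain}. In each hinge piece $K_i$, fix rankings for the vertices other than the hinge so that some even cycle is a relay rooted at the hinge. Let $o_i$ be the heavy edge of the hinge, let $O_i$ indicate that the hinge holds it, and put $N_i=L_i+R_i+O_i$.

Only the reports of the hinges will vary. A hinge values only $e_{i-1},e_i,o_i$, and we list its values in this order. Let $\delta=1/q$ for an integer $q\ge2$. For $\tau\in[\delta,2\delta]$, define
\[
\lft_\tau=(1+\delta^2,\,1,\,1+\tau),\qquad
\rgt_\tau=(1,\,1+\delta^2,\,1+\tau),\qquad
\Lft=(1+\delta^2,\,1,\,1).
\]
We say that a hinge \emph{reports $\lft$} if it reports $\lft_\tau$ with $\tau$ uniform on $\{\delta+j\delta^2:0\le j<q\}$, independently of the other hinges. Reporting $\rgt$ is defined in the same way. Expectations include this randomness. We write $A\approx B$ if $|A-B|\le c\delta$, where $c$ depends only on $G$.

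\begin{lemma}\label{lem:inv}
Fix all reports except that of the hinge of $K_i$. Up to $\approx$,
\begin{enumerate}
\item[(a)] $\Ex N_i$ is the same for the reports $\lft$, $\rgt$ and $\Lft$;
\item[(b)] $\Ex O_i$ is the same for the reports $\lft$ and $\rgt$.
\end{enumerate}
\end{lemma}
\begin{proof}
All three values lie in $[1,1+2\delta]$. If two of the valuations yield expected counts $n$ and $n'$, then truthfulness gives $(1+2\delta)n\ge n'$, and symmetrically. As the counts are at most $3$, we get $|n-n'|\le6\delta$. This proves (a).

For (b) we use a discrete form of Myerson's envelope argument \cite{My}. Fix $\alpha\in\{\lft,\rgt\}$. Let $U_\alpha(\tau)$ be the expected value of a truthful hinge with valuation $\alpha_\tau$, and let $p_\alpha(\tau)$ be the probability that it holds $o_i$. Truthfulness at $\tau$ and at $\tau+\delta^2$ gives
\[
\delta^2p_\alpha(\tau)\le U_\alpha(\tau+\delta^2)-U_\alpha(\tau)\le\delta^2p_\alpha(\tau+\delta^2).
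\]
Summing over the $q$ values of $\tau$ shows that, for the report $\alpha$,
\[
\Ex O_i\le\frac{U_\alpha(2\delta)-U_\alpha(\delta)}{\delta}\le \Ex O_i+\delta .
\]
The valuations $\lft_\tau$ and $\rgt_\tau$ differ by at most $\delta^2$ on every bundle, and each could report the other. Hence $|U_{\lft}(\tau)-U_{\rgt}(\tau)|\le\delta^2$, and (b) follows.
\end{proof}

Call a profile \emph{ordinary} if every hinge reports $\lft$ or $\rgt$. If $K_i$ and $K_{i+1}$ are both hinge pieces, call a profile \emph{$i$-special} if the hinge of $K_{i+1}$ reports $\Lft$ and every other hinge reports $\lft$ or $\rgt$.

\begin{lemma}\label{lem:forced}
In every EFX orientation for an ordinary or $i$-special profile, the following hold.
\begin{enumerate}
\item[(a)] Every chain piece is balanced.
\item[(b)] Let $K_j$ be a hinge piece, with $j\ne i,i+1$ if the profile is $i$-special. Then $(L_j,R_j)$ equals $(1-O_j,\,N_j-1)$ if its hinge reports $\lft$, and $(N_j-1,\,1-O_j)$ if it reports $\rgt$.
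\item[(c)] If the profile is $i$-special, then $L_i=1-O_i$ and $R_{i+1}=N_{i+1}-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:relay}, a hinge that holds its heavy edge holds nothing else. Since $\tau>\delta^2$, the same lemma shows that a hinge reporting $\lft$ or $\rgt$ is guarded on both its critical edges.

In an $i$-special profile, let $y$ and $z$ be the hinges of $K_i$ and $K_{i+1}$. Without $e_i$, the vertex $z$ would have value at most $1$ and would envy the guarded vertex $y$. So $z$ holds $e_i$. It follows that $z$ is guarded on $e_{i+1}$, that $O_{i+1}=0$, and that $R_{i+1}=N_{i+1}-1$.

Thus both ends of every critical edge are guarded on it, except possibly $z$ on $e_i$ in the special case. That edge joins two hinges, so Lemma~\ref{lem:chain} gives (a).

In (b), if $O_j=1$, then $L_j=R_j=0$ and $N_j=1$. If $O_j=0$, then the hinge holds the critical edge that it prefers, since otherwise it would envy a guarded neighbor. Both outcomes satisfy the formulas.

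Finally, in the special case $y$ does not hold $e_i$. It holds exactly one of $o_i$ and $e_{i-1}$, because with neither it would have value $0$ and would envy the guarded vertex $t_{i-1}$. This completes (c).
\end{proof}

Lemmas~\ref{lem:inv} and~\ref{lem:forced}(b) give the identity that we will carry around the ring. For any hinge piece $K_j$ covered by Lemma~\ref{lem:forced}(b),
\begin{equation}\label{eq:flip}
\Ex L_j\ \approx\ \Ex' R_j,
\end{equation}
where $\Ex'$ refers to the same profile with the arrow of that hinge reversed.

\begin{theorem}\label{thm:tie}
Let $G$ be connected and non-bipartite. Suppose that every hinge lies on an even cycle and is adjacent to another hinge. Then no randomized EFX mechanism for additive valuations on $G$ is truthful in expectation.
\end{theorem}
\begin{proof}
Suppose that there is such a mechanism. By Corollary~\ref{cor:exist} there is a hinge, so the setup above applies. We show that in every ordinary profile, each hinge piece is unbalanced with probability $\approx0$. For small $\delta$, this contradicts \eqref{eq:parity} and Lemma~\ref{lem:forced}(a).

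Let $y$ be the hinge of $K_i$. Distinct hinges lie in distinct pieces, so $y$ is joined to another hinge $z$ by a critical edge. The claim is unchanged if we reverse the direction of the ring, so assume that $z\in K_{i+1}$.

Write $\Ex[\,\cdot\mid\alpha,\beta,\sigma]$ for the expectation when $y$ reports $\alpha\in\{\lft,\rgt\}$, $z$ reports $\beta\in\{\lft,\rgt,\Lft\}$, and the other hinges report the vector of arrows $\sigma$. Let $\bar\sigma$ be $\sigma$ with every arrow reversed.

Follow the ring from $e_{i+1}$ to $e_{i-1}$, through $K_{i+2},\dots,K_{i-1}$. Across a critical edge we have $L_{j+1}=1-R_j$. Across a chain piece, $R_j$ equals $L_j$ or $1-L_j$ according to the parity of $d_j$. Across a hinge piece we use \eqref{eq:flip}, which reverses its arrow. Each arrow of $\sigma$ is reversed exactly once, so for all $\alpha,\beta,\sigma$,
\begin{equation}\label{eq:ring}
\Ex[L_i\mid\alpha,\beta,\bar\sigma]\ \approx\ \psi\bigl(\Ex[R_{i+1}\mid\alpha,\beta,\sigma]\bigr).
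\end{equation}
Here $\psi$ is either $u\mapsto u$ or $u\mapsto1-u$, and does not depend on $\alpha,\beta,\sigma$.

Call a function of $\alpha$ \emph{steady} if its two values agree up to $\approx$. The following statements hold for every $\sigma$.
\begin{enumerate}
\item[(i)] $\Ex[L_i\mid\alpha,\Lft,\sigma]$ is steady. Indeed, $L_i=1-O_i$ by Lemma~\ref{lem:forced}(c), and Lemma~\ref{lem:inv}(b) applies to $y$.
\item[(ii)] $\Ex[R_{i+1}\mid\alpha,\Lft,\sigma]$ is steady, by (i) and \eqref{eq:ring}.
\item[(iii)] $\Ex[R_{i+1}\mid\alpha,\lft,\sigma]$ is steady. Indeed, $R_{i+1}=N_{i+1}-1$ both for $\beta=\lft$ and for $\beta=\Lft$. So Lemma~\ref{lem:inv}(a), applied to $z$, reduces this to (ii).
\item[(iv)] $\Ex[L_i\mid\alpha,\lft,\sigma]$ is steady, by (iii) and \eqref{eq:ring}.
\item[(v)] $\Ex[R_i\mid\alpha,\rgt,\sigma]$ is steady. Indeed, $R_i=1-L_{i+1}$, and \eqref{eq:flip} at $z$ reduces this to (iii).
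\end{enumerate}

Now fix $\beta\in\{\lft,\rgt\}$ and $\sigma$, and show only $\alpha$ in the notation. By Lemma~\ref{lem:forced}(b), we have $L_i\ge R_i$ when $\alpha=\lft$ and $R_i\ge L_i$ when $\alpha=\rgt$. So the probability that $K_i$ is unbalanced is $\Ex[L_i-R_i\mid\lft]$ or $\Ex[R_i-L_i\mid\rgt]$, respectively. By \eqref{eq:flip} at $y$, each of these agrees up to $\approx$ with both
\[
\Ex[L_i\mid\lft]-\Ex[L_i\mid\rgt]
\qquad\text{and}\qquad
\Ex[R_i\mid\rgt]-\Ex[R_i\mid\lft].
\]
The first difference is $\approx0$ if $\beta=\lft$, by (iv). The second is $\approx0$ if $\beta=\rgt$, by (v). This proves the claim.
\end{proof}

Theorems~\ref{thm:bridge} and~\ref{thm:tie} together give a characterization on the following class.

\begin{corollary}\label{cor:char}
Let $G$ be a connected non-bipartite graph in which every hinge is adjacent to another hinge. The following are equivalent.
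\begin{enumerate}
\item[(a)] Some hinge lies on no even cycle.
\item[(b)] $G$ has a deterministic truthful EFX mechanism for monotone valuations.
\item[(c)] $G$ has a randomized EFX mechanism for additive valuations that is truthful in expectation.
\end{enumerate}
\end{corollary}

The hypothesis holds if $G$ has exactly one odd cycle, since the hinges are then the vertices of that cycle. It also holds for every other non-bipartite cactus, which has two edge-disjoint odd cycles and hence no hinge.

In both examples of the introduction, the hinges are the three corners of the triangle. When the 4-cycles are glued at the corners, the graph has twelve vertices, and Corollary~\ref{cor:exist} and Theorem~\ref{thm:tie} apply. When they are attached by edges, no corner lies on an even cycle, but each has degree three in the 2-core. Then Theorem~\ref{thm:bridge} gives a truthful mechanism, and Theorem~\ref{thm:main} rules out a group strategyproof one.

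\section{Discussion}\label{sec:disc}

Guaranteed existence, truthfulness and group strategyproofness define three different classes of graphs for EFX orientations. The first was determined in \cite{Z}. Theorem~\ref{thm:main} determines the last, for strict valuations, and shows that on this class the algorithms of \cite{ZM} are all that is needed.

We have not determined the middle class completely. The undecided connected graphs are those in which every hinge lies on an even cycle and some hinge has no hinge neighbor. By Theorem~\ref{thm:main}, a deterministic truthful EFX mechanism on such a graph would have to be bossy. Our proof of Theorem~\ref{thm:tie} does not extend to them, because it needs a neighboring hinge to make the report $\Lft$. We also do not know whether randomization helps on these graphs. Finally, EFX allocations exist on every simple graph if edges may be given to non-incident vertices \cite{CFKS}, and it is natural to ask on which graphs they can be found truthfully.

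\begin{thebibliography}{99}

\bibitem{ABCM} G. Amanatidis, G. Birmpas, G. Christodoulou and E. Markakis. Truthful allocation mechanisms without payments: characterization and implications on fairness. \emph{EC}, 2017.

\bibitem{BEF} M. Babaioff, T. Ezra and U. Feige. Fair and truthful mechanisms for dichotomous valuations. \emph{AAAI}, 2021.

\bibitem{BM} M. Babaioff and N. Manaker Morag. On truthful mechanisms without Pareto-efficiency: characterizations and fairness. arXiv:2411.11131.

\bibitem{BGRS} V. Bla\v{z}ej, S. Gupta, M. S. Ramanujan and P. Strulo. Tractable graph structures in EFX orientation. arXiv:2506.15379.

\bibitem{CKM} I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah and J. Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Trans. Econ. Comput.} 7(3), 2019.

\bibitem{CFKS} G. Christodoulou, A. Fiat, E. Koutsoupias and A. Sgouritsa. Fair allocation in graphs. \emph{EC}, 2023.

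\bibitem{CKK} G. Christodoulou, E. Koutsoupias and A. Kov\'acs. Truthful allocation in graphs and hypergraphs. arXiv:2106.03724.

\bibitem{DEGK} A. Deligkas, E. Eiben, T.-L. Goldsmith and V. Korchemna. EF1 and EFX orientations. \emph{IJCAI}, 2025.

\bibitem{HSVX} H. Hosseini, S. Sikdar, R. Vaish and L. Xia. Fair and efficient allocations under lexicographic preferences. \emph{AAAI}, 2021.

\bibitem{My} R. B. Myerson. Optimal auction design. \emph{Math. Oper. Res.} 6, 1981.

\bibitem{P} S. P\'apai. Strategyproof assignment by hierarchical exchange. \emph{Econometrica} 68, 2000.

\bibitem{SS} M. A. Satterthwaite and H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. \emph{Rev. Econ. Stud.} 48, 1981.

\bibitem{Sv} L.-G. Svensson. Strategy-proof allocation of indivisible goods. \emph{Soc. Choice Welf.} 16, 1999.

\bibitem{Z} J. A. Zeng. A polynomial time characterization for strongly EFX orientable graphs. arXiv:2609.36498, 2026.

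\bibitem{ZM} J. A. Zeng and R. Mehta. On the structure of EFX orientations on graphs. arXiv:2404.13527, 2024.

\end{thebibliography}

\end{document}
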